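# Matching Bounds on the Time–Data Tradeoff for Sparse and Low-rank Regression with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much computation excess samples can save in sparse and low-rank regression with independent standard Gaussian inputs. We determine, up to absolute constants, the least cost at which any algorithm attains a target risk from a given number of samples. We assume that the sparsity or rank exceeds a multiple of the logarithm of the dimension, that the sample size exceeds a multiple of the statistical minimum, and that the signal-to-noise ratio is at least one. The target must lie below the noise variance by a factor logarithmic in that ratio. For sparse vectors, excess samples then yield a logarithmic speedup and no more. For low-rank matrices at high signal-to-noise ratio, they save at most a constant factor. We also find the optimal cost of reaching a fixed small relative error from noiseless data. The lower bounds count only the entries that an algorithm reads, so they require no hardness assumptions.**

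***Index Terms*—Resource tradeoffs, lower bounds, sparse regression, low-rank matrix regression, sublinear algorithms**

## I. Motivation

EXCESS SAMPLES can make a statistical problem cheaper to solve. Bruer, Tropp, Cevher, and Becker [1], [2] demonstrated this effect for sparse and low-rank regression. They smooth the dual of a convex program more heavily as the sample size grows, and they observe that the total cost falls while the risk stays fixed.

Their evidence concerns one family of solvers. It does not tell us whether the tradeoff belongs to the regression problem itself, or how much a different algorithm could gain. We address both questions for Gaussian inputs, and we arrive at the following principle:

> *A large data set saves time by offering a choice of which samples to read. This choice is worth a logarithmic factor, provided that the informative samples can be recognized cheaply.*

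Consider an $s$-sparse vector in $\mathbb R^d$, noise variance $\sigma^2$, and target risk $R$. An oracle that knows the support needs about $n=\sigma^2s/R$ samples. Suppose that we have $m\le d$ samples, as in [1]. Assume that $s\gtrsim\log d$, that $m\gtrsim n\log(ed/s)$, and that $R\lesssim\sigma^2/\log(e\cdot\mathrm{SNR})$, where the signal-to-noise ratio $\mathrm{SNR}$ is at least one. We prove that the least possible cost has order
$$\frac{nd}{\log(em/n)}.$$
By comparison, one iteration of the method in [1] costs $md$.

### A. Related Work and Our Contributions

The view of data as a computational resource appears in [3], [4]. Berthet and Rigollet [5] and Daniely et al. [6] prove time–data tradeoffs under average-case hardness assumptions. For regression, Oymak et al. [7] relate the convergence rate of projected gradient descent to the sample size, and Celentano et al. [8] bound the error of general first-order methods after a fixed number of iterations. In both works, an iteration multiplies by the whole design matrix.

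The closest results count observed attributes. Cesa-Bianchi et al. [9] and Hazan and Koren [10] prove such bounds for norm-constrained regression under worst-case distributions; see also [11]. For well-conditioned sparse regression, Murata and Suzuki [12] observe $\widetilde O(s^2d+nd)$ attributes. The order $nd$ also arises in adaptive sensing [13] and interactive sparse mean estimation [14]. These bounds do not improve when unused samples are available.

We make three contributions, under the assumptions of Theorems V.1 and V.2.

1. We find how the optimal cost depends on the sample size, with no logarithmic gap. The optimum can lie below $nd$ by an unbounded factor.
2. We show that the two regression examples in [1] behave differently. A strong low-rank signal removes the tradeoff, while a strong sparse signal does not.
3. We prove a lower bound that holds without noise. The usual information bounds fail there, because one exact sample carries infinite information about a continuous signal.

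Our algorithm combines known ideas. Examining only the subjects with extreme responses is called selective genotyping in genetics [15], and discarding small residuals appears in censored regression algorithms [16]. Successive elimination of coordinates is used in [17], [14]. Murata and Suzuki [12] exploit the low cost of computing residuals from a sparse iterate. Our noisy lower bound follows Assouad's scheme [18], as does [13]. Its masking construction and the change of measure for the noiseless case are, to our knowledge, new.

### B. Roadmap to the Optimal Tradeoff

Section II defines the model and the cost. Section III measures the value of samples with extreme residuals, and Section IV turns that value into an algorithm. Section V states the matching bounds. Sections VI and VII interpret them for sparse vectors and low-rank matrices. The appendices prove the lower bounds.

## II. Structured Linear Regression

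In this section, we specify the estimation problem and the resources that we count.

### A. The Data Model

We are given $m$ samples $(a_i,b_i)$ that satisfy
$$b=Ax^\natural+\sigma z. \tag{1}$$
The matrix $A\in\mathbb R^{m\times d}$ has rows $a_i$, and all entries of $A$ and $z$ are independent standard normal variables. The signal has Euclidean norm $\|x^\natural\|\le B$ and belongs to one of two classes.

| Class | Structure | $D$ | $w$ |
|---|---|---|---|
| Sparse | at most $s\le d$ nonzero entries | $s$ | $s$ |
| Low-rank | $p\times p$ matrix of rank at most $r\le p$, with $d=p^2$ | $rp$ | $d$ |

The number $D$ counts degrees of freedom up to a constant, and $w$ bounds the number of nonzero entries. Throughout the paper, we assume that $d\ge2$ and that
$$s\ge C_*\log d\qquad\text{or}\qquad r\ge C_*\log d, \tag{2}$$
respectively, where $C_*$ is a sufficiently large absolute constant.

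### B. Statistical Risk and Computational Cost

The *risk* of an estimator $\hat x$ is the supremum of $\mathbb E\|\hat x-x^\natural\|^2$ over the class. This is the worst-case prediction error at a fresh input.

Algorithms may be randomized, and they know the class, $B$, and $\sigma$. Reading one entry of $A$ or $b$ costs one unit, as does one arithmetic operation or comparison. Following [1], we charge $O(p^3)$ for a $p\times p$ singular value decomposition.

**Definition II.1** (Optimal cost)**.** The quantity $T^\star(m,R)$ is the least worst-case cost of an algorithm that has access to $m$ samples and has risk at most $R$.

Our lower bounds charge only for reading, and they allow arbitrary Borel computations between reads. An algorithm of cost $T$ touches at most $T$ samples. Since the samples are independent and identically distributed, we can relabel them in order of first access. In a lower bound, we may therefore retain only the first $\min\{m,T\}$ samples and reveal their responses at no charge.

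*Remark* II.2. The analysis in [1] uses matrices with orthonormal rows and measures prediction error on the observed inputs. It mentions Gaussian inputs in [1, Rem. III.4]. Our theorems concern only the model and risk defined above.

### C. Notation

The letters $c$ and $C$ denote positive absolute constants that may change between appearances, and $\asymp$ denotes equality up to such constants. We write $\varphi_v$ for the density of $\mathcal N(0,v)$, and we set
$$\operatorname{Log}t:=1+\max\{\log t,0\}.$$
For $t>0$ and $u\ge1$,
$$\operatorname{Log}(tu)\le\operatorname{Log}t+\log u\le\operatorname{Log}t\cdot\operatorname{Log}u,\qquad \operatorname{Log}u\le\min\{u,2\sqrt u\}. \tag{3}$$
The map $k\mapsto k\operatorname{Log}(M/k)$ is increasing for each $M>0$.

## III. A Statistical Opportunity

In this section, we show that $k$ samples selected from a pool of $M$ can do the work of $k\operatorname{Log}(M/k)$ ordinary samples.

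### A. The Energy in Extreme Samples

The following estimates are responsible for the logarithm in both our upper and our lower bounds.

**Lemma III.1** (Extreme values)**.**

*(a) Suppose that $\mathbb Ee^{Y_i^2/K}\le2$ for $i=1,\dots,M$. Let $\lambda_i\in[0,1]$ be random weights with $\sum_i\lambda_i\le k$, where $k>0$ is fixed. With no assumption of independence,*
$$\mathbb E\sum\nolimits_i\lambda_iY_i^2\le2Kk\operatorname{Log}(M/k).$$

*(b) Let $S_k$ be the sum of the $k$ largest squares among $M$ independent standard normal variables, where $3\le k\le M$. Then*
$$\mathbb E[1/S_k]\le\frac{C}{k\operatorname{Log}(M/k)}.$$

*Proof:* For (a), sum the inequality $\lambda_iY_i^2\le\lambda_it+Ke^{(Y_i^2-t)/K}$ with $t=K\max\{\log(M/k),0\}$, and take expectations.

For (b), put $g=\lfloor M/k\rfloor$. If $g$ is below a large constant, use $\mathbb E[1/S_k]\le\mathbb E[1/\chi_k^2]=1/(k-2)$. Otherwise, form $k$ disjoint groups of $g$ variables, and take the largest square from each. By convexity, $\mathbb E[1/S_k]$ is at most $1/k$ times the mean reciprocal of one such maximum, which equals
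$$\int_0^\infty\mathbb P\{\chi_1^2\le t\}^g\,t^{-2}\,dt.$$
The range $t\ge\log g$ contributes at most $1/\log g$. On the remaining range, $\mathbb P\{\chi_1^2\le t\}\le\min\{\sqrt t,1-g^{-3/4}\}$. That range contributes at most $2\sqrt{\log g}\,e^{-(g-3)g^{-3/4}}\le C/\log g$. ∎

### B. An Estimator Built from Extreme Residuals

Fix a pilot estimate $x_0$, and take $M$ fresh samples. Form the residuals $y_i=b_i-\langle a_i,x_0\rangle$, and let $I_t$ index the $t$ residuals of largest magnitude. Define
$$u^t:=x_0+\frac{\|y\|^2}{M}\cdot\frac{\sum_{i\in I_t}y_ia_i}{\sum_{i\in I_t}y_i^2}, \tag{4}$$
with $u^t=x_0$ if $y=0$. Once the residuals are known, one coordinate of $u^t$ requires only $t$ entries of $A$.

Write $\|e\|_{(q)}^2$ for the sum of the $q$ largest squared entries of a vector $e$, and set
$$\tau^2:=\sigma^2+\|x^\natural-x_0\|^2,\qquad\phi(t):=t\operatorname{Log}(M/t).$$

**Lemma III.2** (Error of the selected average)**.** *Let $3\le t\le M$, and put $e=u^t-x^\natural$. For each fixed set $S$ of coordinates and each integer $1\le q\le d$,*
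$$\mathbb E\|e_S\|^2\le\frac{C\tau^2|S|}{\phi(t)},\qquad\mathbb E\|e\|_{(q)}^2\le\frac{C\tau^2q\operatorname{Log}(d/q)}{\phi(t)}.$$
*In the matrix case, the spectral norm satisfies $\mathbb E\|e\|_{\rm op}^2\le C\tau^2p/\phi(t)$.*

*Proof:* We may assume that $\tau>0$. Let $h=x^\natural-x_0$. Given $y$, the rows $a_i$ are independent Gaussian vectors with means $y_ih/\tau^2$ and covariance $\mathbf I-hh^T/\tau^2$. Hence
$$e=(\kappa-1)h+\zeta,\qquad\kappa=\frac{\|y\|^2}{M\tau^2},$$
where $\zeta$ is conditionally centered Gaussian with covariance at most $\gamma^2\mathbf I$, and
$$\gamma^2=\frac{\|y\|^4}{M^2\sum_{i\in I_t}y_i^2}.$$
The first term has mean square $2\|h\|^2/M\le2\tau^2/\phi(t)$.

The ratio $\Theta=\|y\|^2/\sum_{i\in I_t}y_i^2$ is independent of $\|y\|$. Therefore $\mathbb E\gamma^2=\tau^2\,\mathbb E\Theta/M$, while Jensen's inequality gives $\mathbb E[1/S_t]\ge\mathbb E\Theta/M$. Lemma III.1(b) yields $\mathbb E\gamma^2\le C\tau^2/\phi(t)$.

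The first claim follows at once. The second follows from Lemma III.1(a), applied conditionally on $y$. For the third, add an independent Gaussian matrix to $\zeta$ to raise its covariance to $\gamma^2\mathbf I$. This cannot decrease its mean squared spectral norm, which is then at most $C\gamma^2p$; see [19]. ∎

## IV. A Computational Opportunity

In this section, we combine the estimator (4) with the structure of the signal.

### A. A Refinement Step

For a low-rank signal, we truncate the singular values of $u^k$. For a sparse signal, we eliminate coordinates in rounds. Each round uses four times as many samples on one eighth as many coordinates, so the first round dominates the cost.

**Algorithm 1. Refinement from extreme residuals**

**Input:** pilot $x_0$, a batch of $M$ fresh samples, integer $3\le k\le M$

1. Compute $y=b-Ax_0$, reading only the columns in the support of $x_0$.
2. In the low-rank case, **return** a best rank-$r$ approximation of $u^k$.
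3. In the sparse case, **return** $u^k$ if $2s\ge d$. Otherwise, set $J\leftarrow\{1,\dots,d\}$.
4. **For** $\ell=0,1,2,\dots$ **do**
   - Set $t\leftarrow\min\{4^\ell k,M\}$ and $q\leftarrow\lceil d/8^{\ell+1}\rceil$. Compute $u_j^t$ for $j\in J$.
   - If $t=M$ or $q\le2s$, **return** the vector that keeps the $2s$ computed entries of largest magnitude and is zero elsewhere.
   - Otherwise, let $J$ index the $q$ computed entries of largest magnitude.

The output always has at most $2w$ nonzero entries.

### B. Accuracy and Cost

In the next statement, $\nu$ is an effective sample size, and $\beta$ is the factor by which we oversample.

**Proposition IV.1** (One step)**.** *Let $\nu\ge D$ and $\beta\ge\operatorname{Log}(d/w)$. Assume either that $x_0$ has at most $2w$ nonzero entries and $\beta\le2\sqrt{d/w}$, or that $x_0=0$ and $\beta\le2\sqrt d$. Run Algorithm 1 with $M=\lceil\beta\nu\rceil$ and $k=\lceil\nu/\operatorname{Log}\beta\rceil$. The cost is at most $C\nu d/\operatorname{Log}\beta$, and the output $x_1$ satisfies*
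$$\mathbb E\|x_1-x^\natural\|^2\le C_0\,\frac D\nu\left(\sigma^2+\|x_0-x^\natural\|^2\right), \tag{5}$$
*where $C_0\ge1$ is an absolute constant.*

*Proof:* We have $k\le M$ and $\phi(k)\ge\phi(\nu/\operatorname{Log}\beta)\ge\nu$. Assumption (2) gives $\nu/\operatorname{Log}\beta\ge3$. In the low-rank case, it also gives $k\ge p$.

*Cost.* The residuals cost $O(Mw)$, or $O(M)$ when $x_0=0$. The constraint on $\beta$ makes this $O(\nu d/\beta)=O(kd)$. The singular value decomposition costs $O(p^3)=O(kd)$. In the sparse case, linear-time selection finds all the nested sets $I_t$, from largest to smallest, at cost $O(M)$. Round $\ell$ has $|J|\le2d/8^\ell$, so it costs $O(2^{-\ell}kd)$. The total is $O(kd)$.

*Accuracy for matrices.* Put $e=u^k-x^\natural$. The difference $x_1-x^\natural$ has rank at most $2r$ and spectral norm at most $2\|e\|_{\rm op}$. Thus $\|x_1-x^\natural\|^2\le8r\|e\|_{\rm op}^2$, and Lemma III.2 gives (5).

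*Accuracy for vectors.* The case $2s\ge d$ is immediate from Lemma III.2. Otherwise, let $S$ be the support of $x^\natural$. Consider a round that retains $q'\ge2s$ coordinates, and put $e=u^t-x^\natural$. At least $q'/2$ retained coordinates lie outside $S$. Every discarded coordinate therefore has $|u_j^t|^2\le(2/q')\|e\|_{(q')}^2$. The signal energy discarded in this round is at most
$$2\|e_S\|^2+\frac{4s}{q'}\|e\|_{(q')}^2.$$
In the last round, $q'=2s$, and the retained coordinates add an error of at most $\|e\|_{(2s)}^2$. By Lemma III.2, each round contributes at most
$$C\tau^2s\operatorname{Log}(d/q')/\phi(t) \tag{6}$$
to the expected squared error.

If $t=M$, which can occur only in the last round, then (6) is at most $C\tau^2s/\nu$ because $\beta\ge\operatorname{Log}(d/s)$. Otherwise, $t=4^\ell k$ and $d/q'\le8^{\ell+1}$. By (3), the quantity (6) is then at most $C(\ell+1)^24^{-\ell}\tau^2s/\phi(k)$. Sum over $\ell$ to obtain (5). ∎

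## V. The Optimal Time–Data Tradeoff

In this section, we show that the savings in Proposition IV.1 are the only savings available, up to constants.

### A. Matching Bounds

For a target risk $R$ and noise level $\sigma>0$, define
$$n:=\frac{\sigma^2D}{R},\qquad\Lambda_1:=\operatorname{Log}\min\Big\{\frac mn,\frac dw\Big\},\qquad\Lambda_2:=\operatorname{Log}\min\Big\{\frac mn,d\Big\}.$$
The factor $\Lambda_1$ is the gain from ranking samples by their residuals, at a price of order $w$ per sample. The factor $\Lambda_2$ is the gain from ranking them by their raw responses, at unit price. The second ranking loses its value as the signal becomes stronger.

**Theorem V.1** (Optimal cost)**.** *Consider either signal class under (1) and (2). Assume that*
$$0<\sigma\le B,\qquad0<R\le\frac{\sigma^2}{18\operatorname{Log}(B^2/\sigma^2)},\qquad m\ge Cn\operatorname{Log}(d/w),$$
*where $C$ is a sufficiently large absolute constant. Then*
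$$T^\star(m,R)\asymp\frac{nd}{\Lambda},\qquad\text{where}\qquad\Lambda:=\Lambda_1+\frac{\sigma^2}{B^2}\Lambda_2. \tag{7}$$
*The lower bound holds for every $m$ whenever $0<\sigma\le B$ and $0<R\le\sigma^2/18$.*

The hypothesis on $m$ has the order of the minimax sample size [20], [21].

*Proof of the upper bound:* Start from zero, and use fresh samples at each step. Apply Proposition IV.1 a total of $K=\lceil\log_2(B^2/\sigma^2)\rceil$ times with $\nu=2C_0D$. By (5), the mean squared error falls to at most $\sigma^2+2^{-K}B^2\le2\sigma^2$. One more step with $\nu=3C_0n$ reduces it to at most $R$.

The hypothesis on $R$ gives $KD\le n$, so the values of $\nu$ sum to at most $5C_0n$. In every step, use
$$\beta=\min\big\{m/(10C_0n),\ 2\sqrt{d/w}\big\}.$$
This choice is admissible, and it consumes at most $m$ samples. By (3), the total cost is at most $Cnd/\Lambda_1$. This proves the upper bound unless $(\sigma^2/B^2)\Lambda_2>\Lambda_1$.

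In that case, $m/n>d/w$ and $B^2/\sigma^2\le\operatorname{Log}(m/n)$. Take a single step from zero with
$$\nu=2C_0nB^2/\sigma^2,\qquad\beta=2\sqrt{\min\{m/n,d\}}.$$
It uses at most $8C_0n\sqrt{m/n}\operatorname{Log}(m/n)$ samples, which is at most $m$ because $m/n\ge C$. Its risk is at most $R$, and its cost is at most $C(B^2/\sigma^2)nd/\Lambda_2$. ∎

See Appendix A for the lower bound. The hard signals consist of a small unknown part and a large known part, which we call the *mask*. The information in an entry of $A$ is governed by the squared residual of its row. The mask conceals this residual until the algorithm has read on the order of $w$ entries of that row.

### B. The Noiseless Problem

Theorem V.1 gives no information when $\sigma=0$, the setting of [2]. The same logarithmic law holds there for a fixed relative error.

**Theorem V.2** (Fixed relative error)**.** *Consider either signal class under (1) and (2), with $B>0$ and $0\le\sigma\le B$. For every $m$ and every $0\le R\le B^2/40$,*
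$$T^\star(m,R)\ge\frac{c\,Dd}{\operatorname{Log}\min\{m/D,d\}}. \tag{8}$$
*Conversely, if $0<\varepsilon\le1$ and $m\ge C\varepsilon^{-1}D\operatorname{Log}(d/w)$, then*
$$T^\star(m,\varepsilon B^2)\le\frac{C\,Dd}{\varepsilon\operatorname{Log}\min\{\varepsilon m/D,d\}}. \tag{9}$$

*Proof of the upper bound:* Apply Proposition IV.1 once from zero, with $\nu=2C_0D/\varepsilon$ and $\beta=\min\{m/(2\nu),2\sqrt d\}$. ∎

See Appendix B for the lower bound. For each fixed $\varepsilon\le1/40$, the two bounds have the same order. The bound (8) also applies to exact recovery, but we do not claim that it is sharp for that task.

The idea behind (8) is that the undiscovered part of the signal acts as noise in every row that remains mostly unread. Only a few rows can be read more thoroughly. We control those rows by integrating over the signal amplitudes.

## VI. Example: Sparse Vector Regression

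In this section, we compare the optimal cost with the cost of dual smoothing. When $m\le nd/s$, we have $\Lambda_1=\Lambda_2$. This range includes the setting $m<d$ of [1].

**Corollary VI.1** (Sparse vectors)**.** *Under the hypotheses of Theorem V.1, if $m\le nd/s$, then*
$$T^\star(m,R)\asymp\frac{\sigma^2sd}{R\,\operatorname{Log}\big(mR/(\sigma^2s)\big)}.$$
*If $m\ge nd/s$ and $B^2\ge\sigma^2\log d$, then $T^\star(m,R)\asymp nd/\operatorname{Log}(d/s)$.*

Thus sparse regression has a time–data tradeoff that does not depend on the choice of solver. Put $L=\operatorname{Log}(d/s)$. As $m$ grows from order $nL$ to order $nd/s$, the optimal cost falls from order $nd/\operatorname{Log}L$ to order $nd/L$.

In this range, one product with $A$ exceeds the optimal cost by a factor of order $(m/n)\operatorname{Log}(m/n)$. No choice of smoothing parameter can remove that factor. Even a single pass over a subsample of the minimax size $nL$ costs order $L^2$ times the optimum at $m=nd/s$.

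## VII. Example: Low-rank Matrix Regression

In this section, we show that the tradeoff can vanish. A low-rank matrix may have no zero entries, so $w=d$ and $\Lambda_1=1$.

**Corollary VII.1** (Low-rank matrices)**.** *Under the hypotheses of Theorem V.1,*
$$T^\star(m,R)\asymp\frac{\sigma^2rp^3/R}{1+(\sigma^2/B^2)\operatorname{Log}\min\{m/n,d\}}.$$
*In particular, if $B^2\ge\sigma^2\log d$, then $T^\star(m,R)\asymp\sigma^2rp^3/R$ for every admissible $m$.*

For a strong signal, it is therefore optimal up to constants to keep $Cn$ samples and ignore the rest. Deciding whether a sample is unusually informative costs about as much as using it. When $B\asymp\sigma$, the responses alone identify the informative samples, and the logarithmic speedup returns.

## VIII. Conclusion

Within the range of Theorem V.1, excess Gaussian samples reduce the optimal cost by at most a logarithmic factor, and ranking samples by their residuals attains that reduction. Our constants are not optimized, so the theorem does not conflict with the speedups measured at a fixed problem size in [1].

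Several cases remain open. Our bounds need not match when $R$ is far below $B^2$ but above the range of Theorem V.1. The proofs use independence of the entries of $A$, so they do not cover matrices with orthonormal rows. They also do not cover implicit operators, such as the one in the image interpolation example of [1].

## Appendix A: Proof of the Lower Bound in Theorem V.1

In both appendices, we write $x$ for the signal and assume that no entry is read twice. We use the following form of Gaussian conditioning.

**Fact A.1** (Revealing one entry)**.** *Fix $h$ and $\sigma>0$. Condition on the numbers $\langle a_i,h\rangle+\sigma z_i$ and on some entries of $A$. If $\Omega$ indexes the known entries of row $i$, then*
$$y=\sigma z_i+\sum\nolimits_{j\notin\Omega}h_ja_{ij},\qquad v=\sigma^2+\sum\nolimits_{j\notin\Omega}h_j^2$$
*are known. For $j\notin\Omega$, the entry $a_{ij}$ has conditional law $\mathcal N(h_jy/v,\,1-h_j^2/v)$. Its density at $a$ is*
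$$\varphi_1(a)\,\varphi_{v-h_j^2}(y-h_ja)\big/\varphi_v(y). \tag{10}$$

The fact remains valid when entries are chosen adaptively, because each choice is a function of variables on which we have already conditioned.

Suppose that an algorithm reads at most $T=kd$ entries, where $k=\eta n/\Lambda$ and $\eta\in(0,1)$ is a small constant. We show that its risk exceeds $R$. By Section II-B, we may assume that there are at most $m_0=\min\{m,T\}$ samples.

### A. The Hard Signals

We choose disjoint sets of coordinates $G_0,G_1,\dots,G_N$, where $|G_0|=2w_0$ and the other sets have size $g$. We also choose independent random vectors $h_\ell$ supported on $G_\ell$. Put $\theta^2=9R/N$.

- *Sparse case.* Let $w_0=N=\lfloor s/4\rfloor$ and $g=\lfloor(d-2w_0)/N\rfloor$. The vector $h_\ell$ has one nonzero entry $\pm\theta$, with uniform sign and location.
- *Low-rank case.* Let $G_0$ consist of the first $2\lfloor p/4\rfloor$ columns of the matrix. In each remaining column, take the same $r-1$ disjoint runs of $g=\lfloor p/(r-1)\rfloor$ rows. These runs are the sets $G_\ell$. The vector $h_\ell$ is constant on $G_\ell$, with value $\pm\theta/\sqrt g$ and uniform sign.

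In both cases,
$$w_0\ge w/8,\qquad N\ge D/8,\qquad Ng\ge d/4.$$
Each $h_\ell$ is symmetric, has norm $\theta\le\sigma$, and has coordinates of mean square $\theta^2/g$.

The signal equals $B/(2\sqrt{w_0})$ on the mask $G_0$, equals $h_\ell$ on $G_\ell$, and vanishes elsewhere. It has the required sparsity or rank, and $\|x\|^2=B^2/2+9R\le B^2$.

### B. Reduction to One Block

Fix $\ell\ge1$, and condition on the signal outside $G_\ell$. Interrupt the algorithm just before it would exceed $4T/N$ reads in the columns of $A$ indexed by $G_\ell$. When $h_\ell=h$, define
$$y_i=\langle a_i,h\rangle+\sigma z_i.$$
These variables have variance $\tau^2=\sigma^2+\theta^2\le2\sigma^2$. Together with the columns outside $G_\ell$, they determine $b$.

Let $P_h$ be the joint law of $y$, the columns outside $G_\ell$, the random seed, and the entries read before interruption. Let $P_0$ be the corresponding law when $y\sim\mathcal N(0,\tau^2\mathbf I)$ is independent of $A$. We will prove that
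$$\mathbb E_h\operatorname{KL}(P_0\,\|\,P_h)\le1/32. \tag{11}$$

To see that this suffices, let $E_h$ be the event that the algorithm finishes uninterrupted with $\|\hat x_{G_\ell}-h\|<\theta$. The events $E_h$ and $E_{-h}$ are disjoint, so $\mathbb E_hP_0(E_h)\le1/2$. Pinsker's inequality and (11) give $\mathbb E_hP_h(E_h)\le5/8$.

In any complete run, at most $N/4$ blocks receive more than $4T/N$ reads. The expected number of blocks with error at least $\theta$ is therefore at least $N/8$. The risk is at least $N\theta^2/8>R$.

### C. The Information in the Entries

Let $f_i$ be the running sum of $h_ja_{ij}$ over the entries read in row $i$. We have
$$\operatorname{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(\mu,\alpha)\big)\le\frac{1-\alpha+\mu^2}{2\alpha}\qquad\text{for }0<\alpha\le1.$$
By Fact A.1, reading the entry $(i,j)$ contributes at most
$$\frac{h_j^2}{2\sigma^2}\left(1+\frac{(y_i-f_i)^2}{\sigma^2}\right)$$
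to the chain rule for $\operatorname{KL}(P_0\|P_h)$. Under $P_0$, the process $f_i$ is a martingale. Doob's inequality gives
$$\mathbb E_0\sum_{j\text{ read in row }i}h_j^2f_i^2\le\theta^2\,\mathbb E_0\max f_i^2\le4\sigma^2\,\mathbb E_0\sum_{j\text{ read in row }i}h_j^2.$$
Let $\lambda_i$ be the fraction of $G_\ell$ that is read in row $i$. Since $P_0$ does not depend on $h$, averaging over $h$ yields
$$\mathbb E_h\operatorname{KL}(P_0\|P_h)\le\frac{C\theta^2}{\sigma^2}\,\mathbb E_0\sum_i\lambda_i\Big(1+\frac{y_i^2}{\sigma^2}\Big),\qquad\sum_i\lambda_i\le\frac{4T}{Ng}\le16k. \tag{12}$$

### D. The Effect of the Mask

We work under $P_0$. The mask entries in a row are exchangeable, and the response depends on them only through their sum. We may therefore serve them from a list in a fixed order, whichever positions the algorithm requests. A row becomes *open* when the algorithm requests entry $w_0+1$ of its list. At most $m_1=\min\{m,8T/w\}$ rows are opened.

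Let $\zeta_i\sim\mathcal N(0,B^2/4)$ be the contribution to $b_i$ from the second half of the list. Decompose
$$y_i=y_i'+y_i'',\qquad y_i'=\mathbb E_0[\,y_i\mid y_i+\zeta_i\,].$$
Both terms are centered Gaussian variables. Their variances are at most $16\sigma^4/B^2$ and $2\sigma^2$, respectively, and $y_i''$ is independent of $y_i+\zeta_i$.

Condition on the seed, the columns outside $G_0$, the first halves of the lists, and all the sums $y_i+\zeta_i$. This determines $b$. The pairs formed by $y_i''$ and the second half of list $i$ remain independent across rows, and the algorithm learns nothing about a pair until it opens the row. Consequently, the values $y_i''$ in open rows, taken in order of opening, form an initial segment of an independent Gaussian sequence. The values in unopened rows retain their original law, given everything that the algorithm has read.

Apply Lemma III.1(a) to the first $\lfloor m_1\rfloor$ terms of this sequence, and separately to the variables $y_i'$. The unopened rows contribute at most $32k\sigma^2$ to $\mathbb E_0\sum_i\lambda_i(y_i'')^2$. We obtain
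$$\mathbb E_0\sum_i\lambda_i\Big(1+\frac{y_i^2}{\sigma^2}\Big)\le Ck\left[\operatorname{Log}\frac{m_1}{k}+\frac{\sigma^2}{B^2}\operatorname{Log}\frac{m_0}{k}\right].$$
By (3) and the choice $k=\eta n/\Lambda$, the bracket is at most $\Lambda+2\log(8\Lambda/\eta)\le C\Lambda\operatorname{Log}(1/\eta)$. Moreover, $\theta^2n/\sigma^2=9D/N\le72$. The divergence in (12) is thus at most $C\eta\operatorname{Log}(1/\eta)$. A sufficiently small $\eta$ gives (11). ∎

## Appendix B: Proof of the Lower Bound in Theorem V.2

By scaling, we may assume that $B=2$.

### A. Reduction to a Search Problem

We arrange some of the coordinates into $N$ groups. Each group contains $q$ disjoint *cells* of $g$ coordinates. In each group, one uniformly random cell is *active*, independently of the other groups. Let $J$ denote the list of active cells.

Draw $\xi$ uniformly from $[N^{-1/2},2N^{-1/2}]^N$. The signal equals $\xi_\ell/\sqrt g$ on the active cell of group $\ell$ and vanishes elsewhere. Hence $\|x\|=\|\xi\|\le2$, and
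$$\frac1{Ng}\le x_j^2\le\frac4{Ng}\qquad\text{on active cells}. \tag{13}$$
An entry of $A$ belongs to a cell when its column does, and it is active when that cell is active. Fix an integer $1\le k\le m$. A cell becomes *marked* once the algorithm has read $kg$ of its entries.

**Proposition B.1** (Active cells are hard to find)**.** *There is an absolute constant $\eta>0$ with the following property. Assume that $k\operatorname{Log}(m/k)\le N/1000$ and $0\le\sigma\le2$. If an algorithm knows $b$ and never marks more than $\eta Nq$ cells, then it marks at least $N/100$ active cells with probability at most $1/2$.*

*Proof of (8) from Proposition B.1:* It suffices to consider algorithms of cost at most $Dd$. By Section II-B, we may assume that $m\le Dd$. Extra samples can only help, so we may also assume that $m\ge D$. Neither change affects the right-hand side of (8).

Set $q_0=\lceil32/\eta\rceil$ and $N=\lfloor D/q_0\rfloor$. In the sparse case, take $g=1$ and $q=\lfloor d/N\rfloor$. In the low-rank case, take the same $r$ disjoint runs of $g=\lfloor p/r\rfloor$ rows in each column. Use $Nq$ of these runs as cells, with $q=q_0$. In both cases, the signal belongs to the class, $q\ge q_0$, and $Nqg\ge d/4$.

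Let $k=\lfloor c_1D/\operatorname{Log}(m/D)\rfloor$. By (3),
$$k\operatorname{Log}(m/k)\le c_1D\big(2+\log(1/c_1)\big)\le N/1000$$
for a small constant $c_1$. Assumption (2) ensures that $N\ge1$ and $k\ge1$.

Suppose that the algorithm reads at most $\eta kd/8$ entries. It then marks at most $\eta Nq/2$ cells. Project its output onto the ball of radius $2$, which cannot increase the error. Let it make further reads to mark every cell on which $\hat x$ has squared norm at least $1/(4N)$. There are at most $16N\le\eta Nq/2$ such cells, so Proposition B.1 applies.

With probability at least $1/2$, at least $0.99N$ active cells remain unmarked. Each contributes at least $1/(4N)$ to the squared error. The risk is at least $0.99/8>B^2/40$. This proves (8). ∎

The rest of this appendix proves Proposition B.1. We fix the random seed, and we assume that $\sigma>0$ until the last subsection. No constant depends on $\sigma$. Note that $N\ge1000$.

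### B. A Reference Distribution

Let $E$ be the event that the algorithm marks $\lceil N/100\rceil$ active cells, and stop it as soon as this occurs. At the end of the run, let $U$ be the set of groups whose active cell is unmarked. Then $|U|\ge0.98N$.

The first $kg$ entries read from a cell are *early*, and subsequent ones are *late*. A row becomes *heavy* once at least half of its $Ng$ active entries have been read. Let $H$ be the set of heavy rows at the end of the run. Each heavy row contains at least $0.48Ng$ reads from unmarked active cells, and there are at most $Nkg$ such reads. Hence $|H|\le3k$.

After the run, we reveal the remaining active entries in the heavy rows. These *final* entries are neither early nor late, and they mark no cells. The transcript $\mathcal T$ consists of $b$ and all revealed entries. The event $E$ and the sets $U$ and $H$ are determined by $(J,\mathcal T)$.

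Put $V=\sigma^2+\|\xi\|^2$. For each row, maintain the running quantities
$$y_i=b_i-\sum_{j\text{ revealed}}x_ja_{ij},\qquad v_i=V-\sum_{j\text{ revealed}}x_j^2,$$
$$\tilde y_i=b_i-\sum_{j\text{ late}}x_ja_{ij},\qquad\tilde v_i=V-\sum_{j\text{ late}}x_j^2.$$
Let $P$ be the true law of $(J,\xi,\mathcal T)$. Given $(J,\xi)$, we have $b\sim\mathcal N(0,V\mathbf I)$, and each new entry has law $\mathcal N(x_jy_i/v_i,\,1-x_j^2/v_i)$ by Fact A.1.

Define a second law $Q$ as follows. Draw $J$ as before, draw $\xi\sim\mathcal N(0,\mathbf I/N)$, and draw $b\sim\mathcal N(0,V\mathbf I)$. Early and final entries are fresh standard normal variables. A late entry has law $\mathcal N(x_j\tilde y_i/\tilde v_i,\,1-x_j^2/\tilde v_i)$.

The densities (10) telescope. Given $(J,\xi)$, the transcript has density
$$\prod_{\text{revealed}}\varphi_1(a_{ij})\prod_i\varphi_{v_i}(y_i)\ \text{ under }P,\qquad\prod_{\text{revealed}}\varphi_1(a_{ij})\prod_i\varphi_{\tilde v_i}(\tilde y_i)\ \text{ under }Q. \tag{14}$$
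Let $Z_{i\ell}$ be $g^{-1/2}$ times the sum of row $i$ of $A$ over the active cell of group $\ell$. The rows $Z_i$ with $i\in H$ are determined by $(J,\mathcal T)$. For those rows, the last values of $y_i$ and $v_i$ are $b_i-\langle Z_i,\xi\rangle$ and $\sigma^2$. We write the ratio of the densities in (14) as $\Phi\Psi$, where
$$\Psi:=\prod_{i\in H}\varphi_{\sigma^2}\big(b_i-\langle Z_i,\xi\rangle\big).$$
The factor $\Psi$ contains the singularity at $\sigma=0$.

### C. Search Fails under the Reference Distribution

Under $Q$, condition on $\xi$, on $b$, and on a stream of standard normal variables that generates the answers. The run then depends on $J$ only through whether each newly marked cell is active.

List the cells of each group in order of marking, followed by the unmarked cells in a fixed order. Let $t_\ell$ be the position of the active cell in list $\ell$. From $(t_1,\dots,t_N)$, we can replay the run and recover $J$. The map from $J$ to this vector is therefore a bijection, so the $t_\ell$ are independent and uniform on $\{1,\dots,q\}$.

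On $E$, at least $N/100$ of these positions have a sum of at most $\eta Nq$. At least $N/200$ of them are then at most $200\eta q$. For $\eta\le1/200$, a union bound gives
$$Q(E)\le2^N(200\eta)^{N/200}. \tag{15}$$

### D. The Regular Factor of the Likelihood Ratio

We prove that
$$\mathbb E_P(\log\Phi)_+\le CN. \tag{16}$$

Condition on $(J,\xi)$. We realize $P$ with independent standard Brownian motions $W_i$. Set $b_i=W_i(V)$, and answer a request for an active entry $(i,j)$ with
$$\big(W_i(v_i)-W_i(v_i-x_j^2)\big)/x_j.$$
By the Markov property of the Brownian bridge, this answer has the law in Fact A.1. Throughout the run, $y_i=W_i(v_i)$ and $v_i\le8$. Define
$$K_i=1+\sup_{0<t\le8}t^{-1/4}|W_i(t)|.$$
This Gaussian supremum is almost surely finite, so Fernique's theorem [22] gives $\mathbb Ee^{K_i^2/C}\le2$. We have $|y_i|\le K_iv_i^{1/4}\le2K_i$.

Let $\lambda_i$ be the sum of $x_j^2$ over all early entries in row $i$. By (13), $\lambda_i\le4$ and $\sum_i\lambda_i\le4k$. Lemma III.1(a) yields
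$$\mathbb E\sum_i\lambda_iK_i^2+\mathbb E\sum_{i\in H}K_i^2\le Ck\operatorname{Log}(m/k)\le CN. \tag{17}$$

During the run, $f_i:=\tilde y_i-y_i$ is the sum of $x_ja_{ij}$ over the early entries read so far. Let $F_i=\max|f_i|$. The predictable part of $f_i$ is bounded by
$$K_i\sum_{j\text{ early}}x_j^2v_i^{-3/4},$$
where $v_i$ is evaluated just before each read. A row that is not heavy has $v_i\ge1/2$, so the sum is at most $2\lambda_i$ for $i\notin H$. For $i\in H$, it is at most $\int_0^8t^{-3/4}dt$. By Doob's inequality, the martingale part has expected squared maximum at most $4\mathbb E\lambda_i$. Together with (17), this gives
$$\mathbb E\sum\nolimits_iF_i^2\le CN. \tag{18}$$

Let $L_i$ be the value of $\varphi_{v_i}(y_i)/\varphi_{\tilde v_i}(\tilde y_i)$ when row $i$ becomes heavy, or at the end of the run if it never does. Then $L=\prod_iL_i$ is the product of the one-step likelihood ratios over all reads made in rows that are not yet heavy.

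At such a read, $\tilde v_i\ge v_i\ge1/2$, and both conditional variances lie in $[1/2,1]$. The one-step divergence is therefore at most $C$ times the sum of the squared differences of the means and of the variances. For an early entry, this is at most $Cx_j^2K_i^2$. For a late entry, the two differences are
$$x_j\left(\frac{y_i(\tilde v_i-v_i)}{v_i\tilde v_i}-\frac{f_i}{\tilde v_i}\right)\qquad\text{and}\qquad-\frac{x_j^2(\tilde v_i-v_i)}{v_i\tilde v_i}.$$
Since $0\le\tilde v_i-v_i\le\lambda_i\le4$, the divergence is at most $Cx_j^2(\lambda_iK_i^2+F_i^2)$. Sum over the reads, using $\|x\|^2\le4$, (17), and (18), to obtain $\mathbb E\log L\le CN$.

Each reciprocal likelihood ratio has conditional mean one, so $\mathbb E[1/L]=1$. As $(\log L)_-\le1/L$, we conclude that $\mathbb E(\log L)_+\le CN$.

Finally,
$$\Phi=L\prod_{i\in H}\big[L_i\,\varphi_{\tilde v_i}(\tilde y_i)\big]^{-1},$$
where $\tilde y_i$ and $\tilde v_i$ take their values at the end of the run. When a row becomes heavy, $\tilde v_i\ge v_i\ge1/4$, so $-\log L_i\le CK_i^2$. At the end of the run, $1/2\le\|\xi_U\|^2\le\tilde v_i\le8$ and $|\tilde y_i|\le2K_i+F_i$. Hence $-\log\varphi_{\tilde v_i}(\tilde y_i)\le C(K_i^2+F_i^2)$. The bounds (17) and (18) now give (16).

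### E. The Singular Factor of the Likelihood Ratio

We need a standard estimate for Gaussian matrices.

**Fact B.2** (Least singular value [19, Thm. II.13])**.** *For $h\le u$ and $t>0$, the least singular value of an $h\times u$ standard Gaussian matrix is below $\sqrt u-\sqrt h-t$ with probability at most $e^{-t^2/2}$.*

Let $E'$ be the event that $H$ is empty or that the submatrix $Z_{H,U}$ has least singular value at least $\sqrt N/3$. In the original model, $Z$ is a standard Gaussian matrix. There are at most $e^{0.003N}$ possibilities for $H$ and at most $e^{0.1N}$ for $U$. Apply Fact B.2 with $t=\sqrt N/2$ to each pair. We find that $E'$ fails under $P$ with probability at most $e^{-0.022N}\le1/8$.

By (16) and Markov's inequality, $\Phi\le e^{CN}$ except with $P$-probability $1/8$. On its support, the density of $\xi$ under $P$ is at most $(2\pi e^4)^{N/2}$ times its density under $Q$. Changing measure gives
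$$P(E)\le\frac14+e^{CN}\,\mathbb E_Q\Big[\mathbf 1_{E\cap E'}\,\mathbf 1\{\|\xi_U\|^2\ge1/2\}\,\Psi\Big]. \tag{19}$$

The $Q$-density in (14) depends on $\xi_U$ only through its norm. Thus, given $J$, $\mathcal T$, $\xi_{U^c}$, and $\varrho=\|\xi_U\|$, the vector $\xi_U$ is uniform on a sphere under $Q$. Put $h=|H|$ and $u=|U|$, so that $h\le u-2$. When $\varrho^2\ge1/2$, every $h$-dimensional orthogonal projection of this vector has density at most
$$\frac{\Gamma(u/2)}{\Gamma((u-h)/2)\,(\pi\varrho^2)^{h/2}}\le\Big(\frac{u}{2\pi\varrho^2}\Big)^{h/2}\le N^{h/2}.$$
On $E'$, the vector $Z_{H,U}\xi_U$ therefore has conditional density at most $3^h$. As a function of that vector, $\Psi$ integrates to one. Its conditional expectation is at most $3^h\le3^N$, whatever the value of $\sigma$. This bound is immediate when $H$ is empty.

Combining (15) and (19), we obtain
$$P(E)\le\frac14+e^{CN}(200\eta)^{N/200}\le\frac38 \tag{20}$$
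for a sufficiently small absolute constant $\eta$.

### F. Removing the Noise

An algorithm for $\sigma=0$ is a finite sequence of Borel rules. Each rule maps $b$ and the values read so far to one of finitely many actions. By inner regularity, we can choose compact subsets of the level sets of these rules so that, with probability at least $7/8$, every argument encountered in the noiseless run lies in a chosen set.

Replace each rule by the action associated with its nearest chosen set. The new rule is constant near each of those sets. Let the new algorithm halt whenever it would repeat a read or exceed the marking limit.

Run this algorithm on $b=Ax+\sigma z$. On the event of probability at least $7/8$ above, it reads the same entries as the original noiseless run for all sufficiently small $\sigma$. By (20) and Fatou's lemma, the event $E$ has probability at most $3/8+1/8$ when $\sigma=0$. This completes the proof of Proposition B.1. ∎

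## References

[1] J. J. Bruer, J. A. Tropp, V. Cevher, and S. R. Becker, "Designing statistical estimators that balance sample size, risk, and computational cost," *IEEE J. Sel. Topics Signal Process.*, vol. 9, no. 4, 2015.

[2] J. J. Bruer, J. A. Tropp, V. Cevher, and S. R. Becker, "Time–data tradeoffs by aggressive smoothing," in *Proc. NIPS*, 2014.

[3] S. Shalev-Shwartz and N. Srebro, "SVM optimization: inverse dependence on training set size," in *Proc. ICML*, 2008.

[4] V. Chandrasekaran and M. I. Jordan, "Computational and statistical tradeoffs via convex relaxation," *Proc. Natl. Acad. Sci. USA*, vol. 110, no. 13, 2013.

[5] Q. Berthet and P. Rigollet, "Computational lower bounds for sparse PCA," *arXiv*, 2013, 1304.0828.

[6] A. Daniely, N. Linial, and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," in *Proc. NIPS*, 2013.

[7] S. Oymak, B. Recht, and M. Soltanolkotabi, "Sharp time–data tradeoffs for linear inverse problems," *IEEE Trans. Inf. Theory*, vol. 64, no. 6, 2018.

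[8] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[9] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Efficient learning with partially observed attributes," *J. Mach. Learn. Res.*, vol. 12, 2011.

[10] E. Hazan and T. Koren, "Linear regression with limited observation," *arXiv*, 2012, 1206.4678.

[11] K. L. Clarkson, E. Hazan, and D. P. Woodruff, "Sublinear optimization for machine learning," *J. ACM*, vol. 59, no. 5, 2012.

[12] T. Murata and T. Suzuki, "Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation," *arXiv*, 2018, 1809.01765.

[13] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, 2013.

[14] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "The role of interactivity in structured estimation," *arXiv*, 2022, 2203.06870.

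[15] E. S. Lander and D. Botstein, "Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps," *Genetics*, vol. 121, no. 1, 1989.

[16] D. Berberidis, V. Kekatos, and G. B. Giannakis, "Online censoring for large-scale regressions with application to streaming big data," *IEEE Trans. Signal Process.*, vol. 64, no. 15, 2016.

[17] J. Haupt, R. M. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inf. Theory*, vol. 57, no. 9, 2011.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, 2001.

[20] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

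[21] E. J. Candès and Y. Plan, "Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements," *arXiv*, 2010, 1001.0339.

[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin: Springer, 1991.
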